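# Proper Learning of Real Depth-3 Arithmetic Circuits is NP-Hard for Every Constant Top Fan-in $k\ge 4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that it is NP-hard to decide whether a form in five variables, given by its list of rational coefficients, is a sum of four products of real linear forms. More generally, for every constant $k\ge4$, it is NP-hard to distinguish forms that have a real $\Sigma\Pi\Sigma(k)$ circuit from forms for which every real depth-3 circuit, of any degree, has top fan-in at least $k+\lfloor k/4\rfloor$.

It follows that for $k\ge 4$, $\Sigma\Pi\Sigma(k)$ circuits with real algebraic constants cannot be properly learned over $\mathbb R$ in quasi-polynomial time, unless NP has randomized quasi-polynomial time algorithms. The reconstruction algorithm of Saraf, Shringi and Varadarajan returns a *generalized* circuit when some gates are close to each other, and its authors ask about the complexity of proper learning at small rank. Our result answers this over $\mathbb R$ for $k\geq4$. The cases $k=2,3$, and the question over $\mathbb C$, remain open.

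## 1 Introduction

A $\Sigma\Pi\Sigma(k)$ circuit writes a polynomial as a sum of at most $k$ products of affine forms. In the *reconstruction* problem, an algorithm may evaluate such a polynomial at points of its choice and must find a small circuit for it. The algorithm is a *proper learner* if its output is again a $\Sigma\Pi\Sigma(k)$ circuit. For homogeneous circuits, the least possible $k$ is the *Chow rank* of the polynomial.

**Reconstruction for $\Sigma\Pi\Sigma(k)$ circuits.** Over small finite fields, quasi-polynomial time algorithms are due to Shpilka [Shp07] for $k=2$ and to Karnin and Shpilka [KS09a] for constant $k$. Over large fields, Sinha [Sin16, Sin22] treated $k=2$, and Saraf and Shringi [SS25] treated $k=3$ over $\mathbb R$ and $\mathbb C$. Saraf, Shringi and Varadarajan [SSV25] then obtained quasi-polynomial time for every constant $k$, over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic.

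These algorithms are guaranteed to be proper only when the gates are pairwise far apart. In that case the rank bounds for identities [DS05, KS09b, SS13] make the circuit unique. Otherwise, a gate of the output may contain an arbitrary polynomial in a few linear forms. Section 9 of [SSV25] names proper learning at small rank as the main remaining problem, and asks for hardness results.

**Proper learning in related models.** The closest models are all easy for constant $k$. Powering, set-multilinear and multilinear $\Sigma\Pi\Sigma(k)$ circuits can be properly learned in polynomial time over $\mathbb R$ and $\mathbb C$ [BSV21, PSV24, BS25]. This includes Waring and tensor decomposition at constant rank. Hardness is known for tensor rank [Hås90, SŠ18] and for slice-type relatives of Chow rank [BKW26], but in those results the number of summands grows with the input. To our knowledge, no hardness result was known for constant top fan-in in characteristic zero.

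**Our result (informal):** *For every constant $k\ge4$, proper learning of $\Sigma\Pi\Sigma(k)$ circuits over $\mathbb R$, with algebraic constants, is NP-hard. This holds with a constant number of variables, where the whole polynomial can be interpolated in polynomial time.*

**Some definitions.** A *real product* is a real scalar times a product of real affine forms. A *real $\Sigma\Pi\Sigma(k)$ circuit* is a sum of at most $k$ real products, called its *gates*. The degrees of the gates are unrestricted. The circuit is *homogeneous* if all gates are products of equally many homogeneous linear forms.

When a circuit is handled by an algorithm, its constants are real algebraic numbers, each given by an integer polynomial and an isolating interval. The *size* $s$ is the total bit length of the circuit. Black-box queries are made at points with coordinates in an explicitly given number field.

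An instance of Partition is a list of positive integers $a_1,\dots,a_m$. A *solution* is a vector $\sigma\in\{\pm1\}^m$ with $\sum_t\sigma_ta_t=0$. The problem is NP-complete [Kar72], and we may assume $m\ge200$.

### 1.1 Our Results

**Theorem 1.1.** *There is a deterministic polynomial time algorithm that maps a Partition instance with $m\ge200$ numbers to the coefficient list of a form $f\in\mathbb Q[x,z,y_1,y_2,y_3]$ of degree $d=8m+405$, such that:*

1. *If the instance has a solution, then $f$ has a homogeneous real $\Sigma\Pi\Sigma(4)$ circuit of polynomial size.*
2. *Otherwise, $f$ has no real $\Sigma\Pi\Sigma(4)$ circuit, of any degree and with any real constants.*

**Theorem 1.2.** *Fix $k\ge4$. For rational forms in $O(k^3)$ variables, given by their coefficient lists, it is NP-hard to distinguish the following two cases.*

1. *The form has a homogeneous real $\Sigma\Pi\Sigma(k)$ circuit of polynomial size.*
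2. *Every real depth-3 circuit for the form has top fan-in at least $k+\lfloor k/4\rfloor$.*

**Corollary 1.3.** *Fix $k\ge4$. Suppose a randomized algorithm is given $s$ and black-box access to a degree-$d$ form that has a homogeneous real $\Sigma\Pi\Sigma(k)$ circuit of size at most $s$. Suppose that with probability at least $1/2$ it outputs a real depth-3 circuit for this form with top fan-in less than $k+\lfloor k/4\rfloor$.*

1. *If it runs in time $\mathrm{poly}(s)$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If it runs in time quasi-polynomial in $s$, then $\mathsf{NP}$ has randomized quasi-polynomial time algorithms.*
3. *If it runs in time $2^{o(d)}\mathrm{poly}(s)$, then the randomized Exponential Time Hypothesis fails.*

**Remark 1.4 (Proper vs improper learning).** The form in Theorem 1.1 is explicitly a sum of three terms, each a real product times a polynomial in two variables. So it is trivial for the generalized output model of [KS09a, SSV25]. All of the hardness lies in converting that output into a true depth-3 circuit with few gates.

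**Remark 1.5 (The field and the constants).** The same form has three gates over $\mathbb C$, so the reduction says nothing about $\mathbb C$. Also, although $f$ is rational, the hidden circuit has algebraic constants, of degree at most $d$. Such constants are needed already for $x^2-2z^2$. We do not prove hardness under the stronger promise that the hidden circuit is rational.

**Remark 1.6 (Running time).** With $k$ and the number of variables fixed, real Chow rank at most $k$ is an existential statement in $O(d)$ real unknowns. It can be decided in time $2^{O(d\log d)}$ times a polynomial in the input length [Ren92]. So the exponent obtained from our reduction is optimal for this decision problem, up to a logarithmic factor.

**Outline of the paper.** Section 2 describes the ideas, and Section 3 collects standard tools. Section 4 determines all real $\Sigma\Pi\Sigma(4)$ circuits for a certain family of forms. Section 5 encodes Partition in the roots of four univariate polynomials. Section 6 combines the two and proves the results above.

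## 2 Proof Overview

At small rank a circuit need not be unique, because a multiple of an identity can be added to it. We use this freedom to store an NP witness. Let

$$G_1=y_1^2-y_3^2,\quad G_2=y_3^2-y_2^2,\quad G_3=y_1^2(y_2^2-z^2),\quad G_4=y_2^2(z^2-y_1^2).$$

These are real products, and

$$z^2G_1+z^2G_2+G_3+G_4=0. \tag{1}$$

This is the three-term identity of the $B_3$ multinet [FY07], with one term split in two.

Take binary forms $v_1,v_2,v_3$ in $x,z$, of degrees $D,D,D-2$, and put

$$f=v_1G_1+v_2G_2+v_3G_3. \tag{2}$$

For every binary form $\mu$ of degree $D-2$, identity (1) gives

$$f=(v_1+z^2\mu)\,G_1+(v_2+z^2\mu)\,G_2+(v_3+\mu)\,G_3+\mu\, G_4. \tag{3}$$

This is a real $\Sigma\Pi\Sigma(4)$ circuit exactly when the four binary forms in it have only real roots. There are just four gates, but $\mu$ has $D-1$ free coefficients.

### 2.1 Every circuit has the form (3)

We must exclude all other circuits, including those whose gates have very high degree and cancel. To do so, we make every $v_i$ divisible by a constant power of an irreducible real quadratic $\nu(x,z)$.

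If two real products sum to a multiple of $\nu$, then they agree in all factors outside $\mathrm{span}(x,z)$. We apply this after killing two gates by restricting to their linear forms, as in [SW01] and in the vanishing space method of [SSV25]. This leads to a list of twelve possible factors involving the $y$ variables.

Once there are few distinct factors, a Wronskian argument determines the gates, whatever the multiplicities are. This use of Wronskians comes from the polynomial $abc$ theorem [BM86]; see [KST26] for a recent use in reconstruction.

### 2.2 Choosing $\mu$ is NP-hard

Set $z=1$ and $U=v_1+\mu$. The roots of $U$ will hold the witness. Each of the other gates has one job.

1. **Gate 2 bounds the roots of $U$.** The form $\mu$ cannot change the top two coefficients of gates 1 and 2. We give these gates leading coefficients of opposite signs. Then the sum of squared roots of one decreases as that of the other increases, and both sums must be nonnegative.
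2. **Gate 3 imposes inequalities on values of $U$.** A perturbed double root stays real only if the perturbation has, essentially, the right sign. Three such inequalities near each $t\in[m]$ force a pair of roots of $U$ to have mean about $t+\varepsilon a_t$ or about $t-\varepsilon a_t$.
3. **Gate 4 holds all other roots of $U$ very close to $0$.** These extra roots make the degree large enough for gate 3 to fit.

The sum of the roots of $U$ is also fixed, and this gives the equation $\sum_t\sigma_ta_t=0$. The closest construction we know of is Löfberg's [Löf26], which separates local gadgets in the complex plane to prove hardness of finding a Hurwitz stable polynomial in a bounded affine family.

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. Affine factors are nonconstant and are identified up to scaling. Roots are counted with multiplicity. A real univariate polynomial is *real-rooted* if it is a real product. A binary form is a real product if and only if it is real-rooted at $z=1$.

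### 3.1 Real-rooted polynomials

**Lemma 3.1.** *Let $F=\sum_jF_jx^j$ be a real polynomial of degree at most $D$.*

- *(a) If $F$ has $D-1$ real roots, then it is real-rooted.*
- *(b) If $F_D\neq0$, the squares of its roots sum to $(F_{D-1}/F_D)^2-2F_{D-2}/F_D$.*
- *(c) (Laguerre.) If $F$ is real-rooted, then $FF''\le (F')^2$ on $\mathbb R$.*
- *(d) Suppose $F$ is real-rooted, $i+2\le D$, $|F_i|\ge\delta>0$, and $|F_i|,|F_{i+1}|,|F_{i+2}|\le\Gamma$. Then $|F_j|\le\Gamma(1+2D\Gamma/\delta)^D$ for all $j\ge i$.*

*Proof.* Part (a) holds because nonreal roots come in pairs, and (b) is Newton's identity. Part (c) follows from $(F'/F)'=-\sum_r(x-r)^{-2}$, where $r$ ranges over the roots.

For (d), Rolle's theorem shows that $F^{(i)}$ is real-rooted. Hence

$$F^{(i)}/i!=\sum_{j\ge i}\binom jiF_jx^{j-i}=F_i\prod_l(1+b_lx)$$

with real $b_l$. Comparing the first three coefficients gives

$$\sum_lb_l^2=\Big(\frac{(i+1)F_{i+1}}{F_i}\Big)^2-\frac{(i+1)(i+2)F_{i+2}}{F_i}\le\Big(\frac{2D\Gamma}{\delta}\Big)^2 .$$

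Expanding the product gives the bound. □

### 3.2 Other known results

**Lemma 3.2 (Generalized Wronskians; see [BD10]).** *Let $\mathbb K$ have characteristic zero. Polynomials $g_0,\dots,g_h\in\mathbb K[u_1,\dots,u_j]$ are linearly independent over $\mathbb K$ if and only if $\det(\partial^{e_a}g_b)_{0\le a,b\le h}\neq0$ for some multi-indices $e_0,\dots,e_h$ of order at most $h$.*

A circuit computing zero is *minimal* if no proper nonempty set of its gates sums to zero. Its *simple part* is obtained by dividing out the gcd of its gates. The *rank* of a circuit is the dimension of the span of its linear forms.

**Theorem 3.3 ([SS13], improving [KS09b]).** *The simple part of a minimal homogeneous real $\Sigma\Pi\Sigma(k)$ circuit computing zero has rank at most $3k^2$.*

## 4 Structural results about circuits computing $f$

From now on $N=200$. Fix a real $\theta>0$ and let $\nu=x^2+\theta^2z^2$. This polynomial is irreducible over $\mathbb R$, so it divides no nonzero real product.

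**Definition 1 (Rigid triple).** Real binary forms $v_1,v_2,v_3$ of degrees $D,D,D-2$ are a *rigid triple* if

- (R1) $\nu^N$ divides each $v_i$, and
- (R2) whenever $\sum_iA_iv_i=0$ with $A_i\in\mathbb R[x,z]$ of degree at most $N$, all $A_i$ are zero.

**Theorem 4.1.** *Let $v_1,v_2,v_3$ be a rigid triple, and define $f$ by (2). Up to the order of its gates, every real $\Sigma\Pi\Sigma(4)$ circuit for $f$ is the circuit (3), for some real binary form $\mu$ of degree $D-2$.*

### 4.1 Flats and special forms

Let $\mathbb K=\mathbb R(x,z)$ and $\mathcal G=\mathrm{span}_{\mathbb K}(G_1,G_2,G_3)\subset\mathbb K[y]$. This space has dimension 3. It contains $G_4$, and also $G_0:=G_1+G_2=y_1^2-y_2^2$. We call the twelve linear factors of $G_0,\dots,G_4$ *special*:

$$y_1,\quad y_2,\quad y_1\pm z,\quad y_2\pm z,\quad y_1\pm y_2,\quad y_1\pm y_3,\quad y_2\pm y_3 .$$

**Definition 2 (Flats and mobile forms).** A *flat* $V$ of dimension $j$ is a substitution $y=a(x,z)+Au$. Here $a$ is a vector of real affine forms, $A$ is a real $3\times j$ matrix of rank $j$, and $u=(u_1,\dots,u_j)$. We write $g|_V$ for the result of the substitution in $g$, and set

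$$\rho(V)=\dim_{\mathbb K}\mathcal G|_V.$$

A real affine form in $x,z,u$ is *mobile* if it involves $u$. The *mobile part* of a nonzero real product is the product of its mobile factors, with multiplicity.

Setting a mobile form to zero defines a flat of one lower dimension. Flats of dimensions 1 and 2 are *lines* and *planes*, and the whole space is the flat $y=u$. Restriction to a flat fixes $x$ and $z$, and takes real products to real products.

**Lemma 4.2.** *If a nonzero $g\in\mathcal G$ has a factor of degree one in $\mathbb K[y]$, then $g$ is a $\mathbb K$-multiple of one of $G_0,\dots,G_4$. Consequently, a plane $V$ with $\rho(V)\le2$ is defined by a special form.*

*Proof.* Write $g=ay_1^2y_2^2+by_1^2+cy_2^2+ey_3^2$. We have $z^2a+b+c+e=0$, because this holds for $G_1,G_2,G_3$.

**Case 1: $e\ne0$.** The factor must involve $y_3$. Hence $ay_1^2y_2^2+by_1^2+cy_2^2=-e\,l^2$ for some affine $l\in\mathbb K[y_1,y_2]$. This forces $a=0$ and $bc=0$, so $g$ is a multiple of $G_1$ or $G_2$.

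**Case 2: $e=0$.** If $a$, $b$ or $c$ is zero, then $g$ is a multiple of $G_0$, $G_4$ or $G_3$ respectively. Otherwise $g=(ay_1^2+c)y_2^2+by_1^2$, where $ay_1^2+c$ is nonconstant and coprime to $by_1^2$. So $g$ has no factor free of $y_2$. A factor $y_2-l(y_1)$ would give $(ay_1^2+c)\,l^2=-by_1^2$, which is also impossible.

Finally, if $\rho(V)\le2$ for a plane $V$, then the form defining $V$ divides a nonzero element of $\mathcal G$. □

**Lemma 4.3.** *If $V$ is a line with $\rho(V)\le1$, then some special form vanishes on $V$.*

*Proof.* Suppose not. Then the restrictions of $G_0,\dots,G_4$ are nonzero and proportional over $\mathbb K$. Consider their degrees in the single variable $u$.

If $y_1$ and $y_2$ both depend on $u$, then $G_3$ has degree 4, while $G_0$ has degree at most 2. If neither does, then $y_3$ does, so $G_1$ has degree 2 and $G_3$ has degree 0. If exactly one of them does, say $y_i$, then $G_3$ and $G_4$ are $\mathbb K$-multiples of $y_i^2$ and $y_i^2-z^2$ in some order. Each case contradicts proportionality. □

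### 4.2 Circuits with few forms or two gates

We first record that

$$f|_V=0\quad\Longrightarrow\quad\rho(V)=0. \tag{4}$$

Indeed, (R2) applies to the coefficient of each monomial in $u$ in $\sum_iv_i\,G_i|_V$.

**Lemma 4.4.** *Let $f|_V=T_1+\dots+T_j$, where $1\le j\le4$ and the $T_i$ are nonzero real products with mobile parts $H_i$. Suppose at most 12 distinct mobile factors occur in total. Then:*

1. *$\mathcal G|_V\subseteq\mathrm{span}_{\mathbb K}(H_1,\dots,H_j)$.*
2. *Each $H_i$ lies in the $\mathbb K$-span of the others.*

*In particular, $\rho(V)\le j-1$.*

*Proof.* Let $\Lambda$ be the product of the distinct mobile factors. All derivatives are taken with respect to $u$. The quotient $\partial^eH_i/H_i$ is a real combination of terms $1/(l_1\cdots l_{|e|})$, where each $l_a$ divides $\Lambda$. So for $|e|\le4$, the expression $\Lambda^4\,\partial^eH_i/H_i$ is a polynomial in $\mathbb R[x,z,u]$ of degree at most 48. This bound does not depend on the multiplicities.

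Take a $\mathbb K$-independent list $H_{i_1},\dots,H_{i_h}$, possibly empty, and multi-indices $e_0,\dots,e_h$ of order at most 4. Let $\Delta(g)$ be the determinant whose row $a$ is

$$\Big(\partial^{e_a}g,\ \ \Lambda^4\frac{\partial^{e_a}H_{i_1}}{H_{i_1}},\ \dots,\ \Lambda^4\frac{\partial^{e_a}H_{i_h}}{H_{i_h}}\Big).$$

The operator $\Delta$ is $\mathbb K$-linear. By Lemma 3.2, $g$ lies in the span of the list if and only if $\Delta(g)=0$ for all choices of the multi-indices. Moreover,

$$\Delta(f|_V)=\sum_{i=1}^3v_i\,\Delta(G_i|_V), \tag{5}$$

and each $\Delta(G_i|_V)$ is a polynomial in $\mathbb R[x,z,u]$ of degree at most $4+4\cdot48\le N$.

For item 1, let the list be a basis of the span of all the $H_i$. This span contains $f|_V$, so (5) is always zero. Applying (R2) to each coefficient in $u$ gives $\Delta(G_i|_V)=0$. Hence each $G_i|_V$ is in the span.

For item 2, suppose $H_1$ is outside the span of the others, and let the list be a basis of that span. Choose the multi-indices so that $\Delta(H_1)\neq0$. Then

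$$\Lambda^4\Delta(f|_V)=\Lambda^4\Delta(T_1)=T_1Q,$$

where $Q=\Lambda^4\Delta(H_1)/H_1$ is a nonzero polynomial of degree at most $4\cdot 48$. By (5) and (R1), $\nu^N$ divides $T_1Q$. Since $\nu$ is irreducible and does not divide $T_1$, we get $\nu^N\mid Q$. This is impossible, as $\deg Q<2N$. □

**Lemma 4.5.** *Let $T,T'$ be nonzero real products in $x,z$ and any further variables, with $\nu\mid T+T'$. Then $T$ and $T'$ have the same factors outside $\mathrm{span}_{\mathbb R}(x,z)$, with the same multiplicities.*

*Proof.* Substitute $x=\mathrm i\theta z$. Then $T$ and $-T'$ become the same nonzero polynomial. Factors in $\mathrm{span}(x,z)$ become multiples of $z$.

Any other factor is $l=\alpha x+\beta z+l_0$, where $l_0\ne0$ is real, free of $x$ and $z$, and possibly constant. It becomes a nonconstant affine form that is not a multiple of $z$. Suppose two such factors $l,l'$ become proportional, with ratio $\lambda$. Then $l_0=\lambda l_0'$, so $\lambda$ is real. Also $(\alpha-\lambda\alpha')\mathrm i\theta+(\beta-\lambda\beta')=0$, so $l=\lambda l'$. The lemma follows from unique factorization. □

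**Corollary 4.6.** *If $f|_V$ is a sum of two real products, then $\rho(V)\le1$.*

*Proof.* By (4) we may assume $f|_V\ne0$. Since $\nu$ divides $f|_V$, both products are nonzero. By Lemma 4.5 they have the same mobile part, which therefore divides $f|_V$. As $f|_V$ has degree at most 4 in $u$, there are at most 4 mobile factors. Now apply Lemma 4.4. □

### 4.3 Proof of Theorem 4.1

Let $f=T_1+\dots+T_j$, where $j\le4$ and the $T_i$ are nonzero real products. Note that $f\ne0$ by (4).

**All mobile factors are special.** Suppose some gate has a mobile factor that is not special, and let $V$ be the plane it defines. Then $f|_V$ is a sum of at most three nonzero real products.

Let $l$ be a mobile factor of one of these products, and let $V'$ be the line it defines in $V$. On $V'$ at most two gates survive, so $\rho(V')\le1$ by Corollary 4.6. By Lemma 4.3 some special form vanishes on $V'$. That form does not vanish on $V$, so its restriction to $V$ is proportional to $l$.

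Hence there are at most 12 possibilities for $l$. Lemma 4.4, or (4) if no gate survives on $V$, gives $\rho(V)\le2$. This contradicts Lemma 4.2.

**The mobile parts are $G_1,\dots,G_4$.** We can now apply Lemma 4.4 to the whole space. It gives $3\le\dim\mathrm{span}(H_i)\le j-1$. So $j=4$, and the $H_i$ span exactly $\mathcal G$. No nonzero element of $\mathcal G$ is free of $y$. By Lemma 4.2, each $H_i$ is therefore one of $G_0,\dots,G_4$, up to scaling.

The four $H_i$ satisfy just one linear relation up to scaling. By item 2 of Lemma 4.4, this relation involves all of them. So any three are independent. In particular they are distinct, and they include neither of the dependent triples $\{G_0,G_1,G_2\}$ and $\{G_0,G_3,G_4\}$. The only such set of four is $\{G_1,G_2,G_3,G_4\}$.

**The remaining factors.** After reordering, $T_i=U_iG_i$ for nonzero real products $U_i\in\mathbb R[x,z]$. The only relation among $G_1,\dots,G_4$ is (1). So, with $\mu=U_4$,

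$$U_1=v_1+z^2\mu,\qquad U_2=v_2+z^2\mu,\qquad U_3=v_3+\mu .$$

It remains to show that $\mu$ is homogeneous of degree $D-2$. We have $U_3-U_4=v_3$, which is nonzero by (R2) and divisible by $\nu$. By Lemma 4.5, an inhomogeneous affine factor of $U_3$ or $U_4$ would divide both, and hence divide $v_3$. But factors of a nonzero form are homogeneous. So $U_3$ and $U_4$ are nonzero forms, and their difference is a nonzero form of degree $D-2$. Both therefore have degree $D-2$. □

## 5 Encoding Partition in four real-rooted polynomials

In this section all polynomials are univariate. Fix an instance $a_1,\dots,a_m$ of bit length $L$, with $m\ge200$.

### 5.1 The construction

**Parameters.** We use seven parameters, in this order:

$$B=2^{L^{c_1}},\ \ \gamma=2^{-L^{c_2}},\ \ \varepsilon=2^{-L^{c_3}},\ \ \delta=2^{-L^{c_4}},\ \ M=2^{L^{c_5}},\ \ \tau=2^{-L^{c_6}},\ \ \theta=2^{-L^{c_7}}.$$

Each $c_i$ is an absolute integer constant, chosen sufficiently large in terms of the earlier ones.

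We write $\Gamma(\varepsilon)$ for a bound $2^{L^c}$ in which $c$ depends only on $c_1,c_2,c_3$, and similarly for the other parameters. We write $\Gamma_0$ when $c$ depends on none of the $c_i$. Each of these classes of bounds is closed under products with $O(L)$ terms. Each parameter outweighs all bounds formed from earlier ones. For example, $\delta\,\Gamma(\varepsilon)<1$ and $M>\Gamma(\delta)$. The proof uses a fixed number of such comparisons, so the constants can be chosen.

Set

$$p=3m+2,\qquad q=2N+2p-1,\qquad D=q+2m=2N+8m+3,$$

$$h_t=\varepsilon a_t,\qquad \eta=\frac1{100\sum_ta_t},\qquad \kappa_t=t^q\prod_{t'\in[m]\setminus\{t\}}(t-t')^2,\qquad \omega=(x^2+\theta^2)^N .$$

Note that $1\le\kappa_t\le\Gamma_0$.

**Test points.** The $3m$ *test points* are $t$ and $t\pm h_t$, for $t\in[m]$. Their *thresholds* are

$$b(t)=(1-\eta)\kappa_th_t^2,\qquad b(t\pm h_t)=(4+\eta)\kappa_th_t^2 .$$

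Let $I$ be the polynomial of degree less than $3m$ with $\omega(\xi)I(\xi)=-b(\xi)$ at every test point $\xi$. By Lagrange interpolation, its coefficients are bounded by $\Gamma(\varepsilon)$.

**The polynomials.** With $X_t=x-t$, put

$$P=(x+1)\prod_{t=1}^mX_t^2\,(X_t^2-h_t^2)^2\,(X_t^2-h_t^2/4),\qquad S_j=\prod_{i=2}^{j+1}(x+i),$$

and define

$$\begin{aligned}
E_2&=-B\,S_{8m+3},\\
E_3&=(M-x^2-\lambda_3x)\,P+I,\\
E_4&=-(M+x^2+\lambda_4x)\,x^{2p+1}S_{2m-4}.
\end{aligned}$$

All three have degree $8m+3=D-2N$. Choose the integers $\lambda_3,\lambda_4$ so that both $E_3$ and $E_4$ begin with $-x^{8m+3}+m(m+1)x^{8m+2}$. These integers depend only on $m$ and are $O(m^2)$. Everything above is rational and can be computed in time $\mathrm{poly}(L)$.

**Definition 3.** A real polynomial $U$ is *feasible* if

$$U=x^D-m(m+1)x^{D-1}+(\text{lower terms})$$

and the four polynomials $U$ and $U_i:=U+\omega E_i$, for $i=2,3,4$, are real-rooted.

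For any $U$ with these top two coefficients, $U_2$ has degree $D$ and leading coefficient $1-B$. The polynomials $U_3$ and $U_4$ have degree at most $D-2$. Since $P$ vanishes at the test points,

$$U_3(\xi)=U(\xi)-b(\xi)\qquad\text{at every test point }\xi. \tag{6}$$

We will use one estimate in both directions of the reduction. Suppose $U$ is monic and real-rooted of degree $D$, with $q$ roots within $\gamma$ of $0$ and two roots within $\gamma$ of each $t\in[m]$. Write these two roots as $t+h_t\alpha_t$ and $t+h_t\beta_t$. Then for $j\in\{-1,0,1\}$,

$$U(t+jh_t)=(j-\alpha_t)(j-\beta_t)\,\kappa_th_t^2\,(1+e_{t,j}),\qquad |e_{t,j}|\le\eta/10 . \tag{7}$$

Indeed, each of the other $D-2$ linear factors is within $2\gamma$ of the corresponding nonzero integer factor of $\kappa_t$.

### 5.2 From a solution to real roots

**Lemma 5.1.** *If the instance has a solution, then there is a feasible $U$ with rational coefficients of bit length $\mathrm{poly}(L)$.*

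*Proof.* Given a solution $\sigma$, let

$$U=\prod_{|i|<N}(x-i\theta)\ \prod_{i=1}^p(x^2-i^2\tau^2)\ \prod_{t=1}^m(x-t-\sigma_th_t)^2 .$$

This polynomial is monic and real-rooted of degree $D$, and its coefficients are bounded by $\Gamma_0$. Its roots sum to $m(m+1)+2\varepsilon\sum_t\sigma_ta_t=m(m+1)$. By Lemma 3.1(a), it suffices to find $D-1$ real roots of $U_2$, and $D-3$ real roots of each of $U_3$ and $U_4$. We find them by sign changes.

**Roots at scale $\theta$.** The sign of $U$ alternates along the $2N$ points $(i+\frac12)\theta$, for $-N\le i<N$. At these points,

$$|U|\ge\theta^{2N-1}/\Gamma(\tau),\qquad |\omega E_j|\le\Gamma(M)\,\theta^{2N}\quad(j=2,3,4).$$

So each of $U_2,U_3,U_4$ has the sign of $U$ there. Each therefore has $2N-1$ roots in $(-N\theta,N\theta)$.

**The polynomial $U_2$.** At the half-integers adjacent to the roots of $S_{8m+3}$, we have $|\omega E_2|\ge B/4>|U|$. This gives $8m+3$ further roots, for a total of $D-1$.

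**The polynomial $U_3$.** Write $U_3=M\omega P+g$. The coefficients of $g$ are bounded by $\Gamma(\varepsilon)$. At the points $t\pm h_t/4$, $t\pm3h_t/4$, $t\pm2h_t$, $-\frac12$ and $-\frac32$, we have $|\omega P|\ge1/\Gamma(\varepsilon)$. So $U_3$ has the sign of $P$ at these points.

By (6), and (7) with $\alpha_t=\beta_t=\sigma_t$, we have $U_3(t)>0$ and $U_3(t\pm h_t)<0$. The signs of $U_3(t+jh_t)$ are thus as follows.

| $j$ | $-2$ | $-1$ | $-\frac34$ | $-\frac14$ | $0$ | $\frac14$ | $\frac34$ | $1$ | $2$ |
|---|---|---|---|---|---|---|---|---|---|
| sign | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ |

This gives eight roots near each $t$. There is one more in $(-\frac32,-\frac12)$. The total is $(2N-1)+8m+1=D-3$.

**The polynomial $U_4$.** At the $2p$ points $\pm(i+\frac12)\tau$, for $i\in[p]$,

$$|U|\ge\tau^q/\Gamma_0,\qquad|\omega E_4|\le\Gamma(M)\,\tau^{q+2}.$$

So $U_4$ has the sign of $U$ there too. Together with the $2N$ points at scale $\theta$, these are $q+1$ points with alternating signs. They give $q$ roots.

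Next, $U_4$ is positive at $(p+\frac12)\tau$. It is negative at $\frac12$, where the term containing $M$ dominates. This gives one more root. The same term dominates at the half-integers adjacent to the roots of $S_{2m-4}$, which gives $2m-4$ more. The total is $q+1+2m-4=D-3$. □

### 5.3 From real roots to a solution

**Lemma 5.2.** *Let $U$ be feasible. For each $t\in[m]$, exactly two roots of $U$ lie within $\frac12$ of $t$, and they lie strictly on the same side of $t$. If $\sigma_t\in\{\pm1\}$ records this side, then $\sum_t\sigma_ta_t=0$.*

*Proof.* **Step 1: $U$ is bounded.** Let $w$ be the coefficient of $x^{D-2}$ in $U$. By Lemma 3.1(b), the squared roots of $U_2$ sum to $2w/(B-1)$ plus a quantity of absolute value at most $\Gamma(B)$. This sum is nonnegative, so $w\ge-\Gamma(B)$.

The squared roots of $U$ sum to $m^2(m+1)^2-2w$, which is then at most $\Gamma(B)$. These roots are real. So all roots, and hence all coefficients, of $U$ are bounded by $\Gamma(B)$.

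**Step 2: inequalities at the test points.** By Step 1, we again have $U_3=M\omega P+g$, with the coefficients of $g$ bounded by $\Gamma(\varepsilon)$. Each test point $\xi$ is a double root of $P$, so

$$U_3'(\xi)=g'(\xi),\qquad U_3''(\xi)=M\omega(\xi)P''(\xi)+g''(\xi).$$

Here $|\omega(\xi)P''(\xi)|\ge1/\Gamma(\varepsilon)$. Thus $U_3''(\xi)$ has the sign of $P''(\xi)$, and absolute value at least $M/\Gamma(\varepsilon)$. Lemma 3.1(c) gives

$$\mathrm{sign}(P''(\xi))\cdot U_3(\xi)\le\Gamma(\varepsilon)/M\le\eta\varepsilon^2.$$

We have $P''(t)<0$ and $P''(t\pm h_t)>0$. By (6),

$$U(t)\ge(1-2\eta)\kappa_th_t^2,\qquad U(t\pm h_t)\le(4+2\eta)\kappa_th_t^2 . \tag{8}$$

**Step 3: at least $q$ roots have absolute value less than $\varepsilon^2$.** The coefficients of $\omega E_4-x^{2N}E_4$ are bounded by $\Gamma(M)\theta^2\le\delta$. The polynomial $x^{2N}E_4$ is divisible by $x^{q+2}$, and its coefficient of $x^{q+2}$ has absolute value at least $M$. Writing $U_4=\sum_iF_ix^i$, we get

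$$|F_i|\le\Gamma(B)\ \text{ for } i\le q+1,\qquad|F_{q+2}|\ge M/2 .$$

If $|F_i|\ge\delta$ for some $i<q$, then Lemma 3.1(d) gives $|F_{q+2}|\le\Gamma(\delta)<M/2$, a contradiction. Therefore $U=x^qW+W_0$, where $W$ is monic of degree $2m$, $\deg W_0<q$, and the coefficients of $W_0$ are bounded by $2\delta$.

Choose a circle centered at $0$, with radius in $[\varepsilon^2/2,\varepsilon^2]$, at distance at least $\varepsilon^2/(10m)$ from every root of $W$. This is possible because the excluded radii have total length at most $0.4\,\varepsilon^2$. On this circle,

$$|x^qW|\ge\big(\varepsilon^2/(10m)\big)^D>2D\delta\ge|W_0|.$$

By Rouché's theorem, $U$ has at least $q$ roots inside it.

**Step 4: at least two roots lie within $\gamma$ of each $t$.** Suppose at most one does. By (8), $U(t)>0$. Choose $\xi\in\{t-h_t,\,t+h_t\}$ on the side of $t$ away from that root, or on either side if there is no such root.

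No root lies between $t$ and $\xi$, so $U(\xi)>0$. The possible nearby root is at distance at least $h_t$ from $\xi$, and all other roots are at distance at least $\gamma/2$. Hence

$$U(\xi)\ge h_t(\gamma/2)^D>5\kappa_th_t^2,$$

where the last inequality uses $\varepsilon\,\Gamma(\gamma)<1$. This contradicts (8).

**Step 5: reading the solution.** Since $D=q+2m$, Steps 3 and 4 account for all roots of $U$. So (7) applies, and together with (8) it gives

$$\alpha_t\beta_t\ge1-3\eta,\qquad (1+\alpha_t)(1+\beta_t)\le4+3\eta,\qquad(1-\alpha_t)(1-\beta_t)\le4+3\eta .$$

By the first inequality, $\alpha_t$ and $\beta_t$ have a common sign $\sigma_t$, and

$$|\alpha_t+\beta_t|\ge2\sqrt{1-3\eta}\ge2-6\eta.$$

By the other two,

$$|\alpha_t+\beta_t|\le3+3\eta-\alpha_t\beta_t\le2+6\eta.$$

Hence $|\alpha_t+\beta_t-2\sigma_t|\le6\eta$.

The roots of $U$ sum to $m(m+1)=\sum_t2t$. So $\varepsilon\sum_ta_t(\alpha_t+\beta_t)$ is minus the sum of the $q$ small roots, and has absolute value at most $D\varepsilon^2$. Therefore

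$$\Big|2\sum_t\sigma_ta_t\Big|\le6\eta\sum_ta_t+D\varepsilon<1 .$$

The left side is an integer, so it is zero. □

## 6 Hardness of proper learning

### 6.1 Proof of Theorem 1.1

Let $v_1,v_2,v_3$ be the homogenizations, to degrees $D,D,D-2$, of

$$-\omega E_4,\qquad\omega(E_2-E_4),\qquad\omega(E_3-E_4).$$

The third has degree at most $D-2$ by the choice of $\lambda_3$ and $\lambda_4$. The reduction outputs the form $f$ defined by (2). Its degree is $D+2=8m+405$.

**Claim 6.1.** *The forms $v_1,v_2,v_3$ are a rigid triple.*

*Proof.* Condition (R1) holds because $\omega$ homogenizes to $\nu^N$.

Suppose (R2) fails. Take a nontrivial homogeneous component of the relation, set $z=1$, and divide by $\omega$. This gives a nontrivial relation $A_2E_2+A_3E_3+A_4E_4=0$ with $\deg A_i\le N$.

At the $2m-4>N$ roots of $S_{2m-4}$, both $E_2$ and $E_4$ vanish. The polynomial $E_3$ does not vanish there, since $|P|\ge1$ and the term $MP$ dominates. So $A_3=0$. Now $x^{2p+1}$ divides $A_2E_2$, while $E_2(0)\ne0$ and $2p+1>N$. So $A_2=0$, and then $A_4=0$, a contradiction. □

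At $z=1$, the map $\mu\mapsto U=v_1+\mu$ is a bijection from polynomials of degree at most $D-2$ to polynomials with the top two coefficients required in Definition 3. Under this map,

$$v_2+\mu=U_2,\qquad v_3+\mu=U_3,\qquad\mu=U_4 .$$

Thus (3) is a real circuit if and only if $U$ is feasible.

If the instance has a solution, Lemma 5.1 gives such a circuit, and it is homogeneous. Apart from $0$ and $\pm1$, its constants are leading coefficients and roots of four rational polynomials of polynomial bit length. So it has polynomial size.

Conversely, suppose $f$ has a real $\Sigma\Pi\Sigma(4)$ circuit. By Claim 6.1 and Theorem 4.1, this circuit has the form (3). So $U$ is feasible, and Lemma 5.2 gives a solution. □

### 6.2 Proof of Theorem 1.2

Write $k=4j+r$ with $0\le r\le3$. Let $f$ be as above, of degree $d$. Let $Y_1,\dots,Y_{j+r}$ be products of disjoint sets of $30k^2$ new variables each. Put $f_i=f$ for $i\le j$ and $f_i=x^d$ for $i>j$, and output

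$$F=\sum_{i=1}^{j+r}Y_if_i .$$

This is a form in $O(k^3)$ variables. If the instance has a solution, then $F$ has a homogeneous real circuit of polynomial size with $4j+r=k$ gates.

The other direction follows from Theorem 1.1 and the next lemma.

**Lemma 6.2.** *Let $C$ be a real depth-3 circuit for $F$ with fewer than $k+j$ gates. After all new variables are set to 1, some set of at most four gates of $C$ sums to $f$.*

*Proof.* Every real binary form $v$ is a sum of two real products. Indeed, $v=(v+\lambda Q)-\lambda Q$, where $Q$ has the same degree and distinct real roots, and $\lambda$ is large. By (2), $f$ is therefore a sum of at most six real products.

This gives a *reference circuit* for $F$ with at most $6j+r$ gates, each belonging to one index $i$. Subtract it from $C$, discard zero gates, and homogenize with one more variable. The result computes zero and has fewer than $3k$ gates. Partition its gates into minimal circuits computing zero.

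Suppose one part contains reference gates of two different indices $i$ and $i'$. The $30k^2$ variables of $Y_i$ divide the first gate and not the second, so they all occur in the simple part. Since $30k^2>3(3k)^2$, this contradicts Theorem 3.3.

So each part involves at most one index. The gates of $C$ in the parts involving $i$ then sum to $Y_if_i$, and these sets of gates are disjoint. Each of the last $r$ sets is nonempty, and $C$ has fewer than $5j+r$ gates. Hence one of the first $j$ sets has at most four gates. □

This completes the proof of Theorem 1.2. □

### 6.3 Proof of Corollary 1.3

Given a Partition instance, construct $F$ as in Section 6.2. Let $s=\mathrm{poly}(L)$ bound the size of the circuit that exists when the instance has a solution. Run the learner with this $s$ and a time limit, answering its queries from the coefficients of $F$.

We do not need to verify the circuit it returns. For each gate, consider the factors $\alpha x+\beta z+\cdots$ that are free of $y_1,y_2,y_3$ and have $\alpha\ne0$, and list the ratios $-\beta/\alpha$. For each $t\in[m]$, look for a listed ratio within $\frac12$ of $t$, and let $\sigma_t$ be the side of $t$ on which it lies. Accept if some gate yields a vector $\sigma\in\{\pm1\}^m$ with $\sum_t\sigma_ta_t=0$. Each comparison involves only two algebraic numbers, so this takes time polynomial in the length of the output.

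An instance without a solution is never accepted. Suppose there is a solution and the learner succeeds. By Lemma 6.2 and Theorem 4.1, some gate becomes $(v_1+z^2\mu)G_1$ when the new variables are set to 1. The ratios listed for this gate are the roots of a feasible $U$. By Lemma 5.2, we accept.

We have solved Partition with one-sided error, in time polynomial in $L$ and in the running time of the learner. This proves items 1 and 2.

For item 3, note that $\deg F=8m+O(k^2)$. The standard reduction from 3-SAT to Partition uses a number of integers linear in the number of variables and clauses. By the sparsification lemma [IPZ01], a randomized $2^{o(m)}\mathrm{poly}(L)$ algorithm for Partition refutes the randomized Exponential Time Hypothesis. □

## 7 Future Work

Top fan-in 2 and 3 over $\mathbb R$ are not covered here. Our construction needs two gates to bound the roots, and Theorem 4.1 relies on the four-term identity (1).

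Over $\mathbb C$ every binary form splits, so hardness at constant $k$ would need a different source. Hardness for hidden circuits with rational constants also seems to need new ideas, since all four binary forms in (3) would then have to split over $\mathbb Q$.

Finally, our instances have real circuits with at most $3k/2$ gates. Is there a function $g$ such that $\Sigma\Pi\Sigma(k)$ circuits can be learned efficiently as $\Sigma\Pi\Sigma(g(k))$ circuits?
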